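\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vth}{\vartheta}
\newcommand{\si}{\sigma}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

{\huge The period of a signal in the drift of a diffusion:\\[1mm]
a short proof of the local limit theorems}
\vskip0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } A periodic signal of known shape and unknown period enters
the drift of an ergodic diffusion observed on $[0,n]$. H\"opfner and Kutoyants
found the limits of the local models: a Gaussian shift at scale $n^{-3/2}$ for
smooth signals, and the experiment of Ibragimov and Khasminskii at scale
$n^{-2}$ for signals with jumps. We derive both results from one second moment
estimate, which replaces the random factor $1/\si^2$ in the brackets of the
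log-likelihoods by a deterministic periodic function. The proof uses no chain
of path segments, no bound on fluctuations of the path, and no functional limit
theorem. It also removes the upper bound on the diffusion coefficient from the
discontinuous case.

{\bf MSC: \quad 62 F 12 , 60 J 60}
\vskip0.6cm

Let $S_0$ be a known function of period $1$, and consider the equation
\begin{equation}\label{sde}
d\xi_t=[S(\vth,t)+b(\xi_t)]\,dt+\si(\xi_t)\,dW_t\;,\quad \xi_0=x_0\;,
\qquad S(\vth,t):=S_0(t/\vth)\;,
\end{equation}
with unknown period $\vth\in\Theta:=(0,\infty)$. The solution, whose law on
$C([0,\infty))$ is denoted by $P^\vth$, is observed up to time $n\to\infty$.

For signals in white noise, the rate $n^{-3/2}$ for the period of a smooth
signal, and the limit likelihood $\exp\{\widetilde W(h)-\frac12|h|\}$ produced
by discontinuities, are found in Ibragimov and Khasminskii [IH 81]. For the
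diffusion (\ref{sde}), theorems 1.1 and 1.2 below are due to H\"opfner and
Kutoyants [HK 11], under somewhat stronger hypotheses. The later treatments
known to us build on that paper. In particular, [HK 12] studies maximum
likelihood and Bayes estimators and refers to [HK 11] for convergence of the
likelihoods, and Holbach [H 18] uses the weighted law of large numbers of
[HK 11] to treat period and shape of a smooth signal jointly.

The difficulty lies in the bracket of the log-likelihood ratio,
\[
\int_0^n \frac{[S(\zeta_n,s)-S(\vth,s)]^2}{\si^2(\xi_s)}\,ds\;,
\qquad \zeta_n\to\vth\;.
\]
If $S_0$ has jumps, the numerator is concentrated on short intervals which
change with $n$ and from one period to the next. In [HK 11] the process is
frozen at an endpoint of each interval. The error is controlled by an
exponential inequality, which needs $\si$ bounded, and by Harris recurrence of
a chain of path segments; both tools come from [HK 10]. Strong laws with
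regularly varying weights and a functional martingale limit theorem then
complete the proof.

We average first, so that the process never has to be frozen. Lemma 2.3 says
that $1/\si^2(\xi_s)$ may be replaced by its equilibrium mean $q(s)$ when it is
integrated against {\em any} deterministic weight with mass $O(1/n)$ per unit
of time. The reason is that convergence to equilibrium in total variation makes
correlations small uniformly in the position of $s$ within the period. It is
therefore irrelevant whether the weight fills a period or sits on a very small
part of it. Since $q$ is continuous and periodic, each theorem reduces to an
elementary deterministic integral.

The second moment argument is modelled on the mean ergodic theorem of Blum and
Hanson [BH 60]; see Hanson and Pledger [HP 69] for weighted averages and Fong
[F 76] for continuous time. Its only ergodic input is Doob's theorem, of which
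remark 2.2 gives a short proof in our setting. The exponential martingale
argument in proposition 2.4 b) is classical (cf.\ [JS 87, chapter VIII]). From
[HK 11] we keep the approximations of the signal: linearization in the smooth
case, and the splitting into a step function and a Lipschitz function in the
discontinuous case.

\section*{1. Main results}

Throughout, $b$ and $\si$ are Lipschitz on $\R$, and $x_0\in\R$ and
$\vth\in\Theta$ are arbitrary but fixed. The hypotheses on the process are

\begin{tabular}{lp{13cm}}
{\bf (H1)} : & $\si$ is bounded away from $0$;\\
{\bf (H2)} : & under $\vth$, the grid chain $(\xi_{k\vth})_{k\ge0}$ is positive
Harris recurrent, with invariant probability $\mu^\vth$.
\end{tabular}

The signal satisfies one of the following two conditions:

\begin{tabular}{lp{13cm}}
{\bf (H0)} : & $S_0$ is continuously differentiable;\\
{\bf (H0')} : & $S_0$ has jumps of heights $\rho_1,\dots,\rho_\ell$ at times
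$0<r_1<\dots<r_\ell\le1$, repeated with period $1$, and is Lipschitz between
successive jumps.
\end{tabular}

Let $\eta$ be the canonical process, $(\mathcal F_t)_{t\ge0}$ its right
continuous filtration, and $P^\vth_{s,t}$ the transition probabilities of
(\ref{sde}). Under $P^\vth$, the process $B$ defined by $B_0=0$ and
$\si(\eta_t)\,dB_t=d\eta_t-[S(\vth,t)+b(\eta_t)]\,dt$ is a Brownian motion. As
$S_0$ and $1/\si$ are bounded, Girsanov's theorem gives the density
$L_n^{\zeta/\vth}$ of $P^\zeta$ with respect to $P^\vth$ on $\mathcal F_n$:
\begin{equation}\label{lr}
\log L_n^{\zeta/\vth}
=\int_0^n\frac{S(\zeta,s)-S(\vth,s)}{\si(\eta_s)}\,dB_s
-\frac12\int_0^n\frac{[S(\zeta,s)-S(\vth,s)]^2}{\si^2(\eta_s)}\,ds\;.
\end{equation}
The constants in both limit experiments are expressed through
\begin{equation}\label{q}
q(t):=[\mu^\vth P^\vth_{0,t}]\Big(\frac1{\si^2}\Big)\;,\qquad t\ge0\;.
\end{equation}
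We always take $n$ so large that the perturbed parameters belong to $\Theta$.

\medskip
{\bf 1.1 Theorem: } Assume {\bf (H0)}+{\bf (H1)}+{\bf (H2)}.

a) The model is locally asymptotically normal at $\vth$, with local scale
$n^{-3/2}$ and Fisher information
\[
\mathcal I^{(\vth)}=\frac1{3\vth^4}\int_0^1[S_0'(v)]^2\,q(v\vth)\,dv\;.
\]
b) More precisely, for every bounded real sequence $(h_n)_n$,
\[
\log L_n^{(\vth+n^{-3/2}h_n)/\vth}
=h_n\Delta_n^{(\vth)}-\tfrac12h_n^2\,\mathcal I^{(\vth)}+o_{P^\vth}(1)\;,
\qquad
\Delta_n^{(\vth)}:=\frac{-1}{\vth^2n^{3/2}}
\int_0^n\frac{s\,S_0'(s/\vth)}{\si(\eta_s)}\,dB_s\;,
\]
and the law of $\Delta_n^{(\vth)}$ under $P^\vth$ converges weakly to
$\mathcal N(0,\mathcal I^{(\vth)})$.

\medskip
{\bf 1.2 Theorem: } Assume {\bf (H0')}+{\bf (H1)}+{\bf (H2)}. Under $P^\vth$,
the finite dimensional distributions of
$h\mapsto L_n^{(\vth+n^{-2}h)/\vth}$ converge to those of
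\[
h\;\mapsto\;\exp\Big\{\widetilde W(hJ)-\frac12|h|\,J\Big\}\;,\quad h\in\R\;,
\qquad J:=\frac1{2\vth^2}\sum_{j=1}^\ell\rho_j^2\,q(r_j\vth)\;,
\]
where $\widetilde W$ is a two-sided standard Brownian motion.

\medskip
These statements contain theorems 1.1 and 1.2 of [HK 11], where the first is
proved for $S_0\in C^2$ and the second for $\si$ bounded from above. (Signals
of class $C^1$ appear in [HK 12], with stronger conditions on $b$ and $\si$.)
Section 2 gives the common part of the proofs and ends with theorem 1.1.
Section 3 proves theorem 1.2.

\section*{2. Proofs: an averaging lemma, application to smooth signals}

Assume {\bf (H1)}+{\bf (H2)}, and let $S_0$ be bounded, measurable and
$1$-periodic. We drop the superscript $\vth$, write $E$ for expectation under
$P$, and put $K:=\sup\si^{-2}<\infty$ and $Q:=P_{0,\vth}$. The drift is
$\vth$-periodic in time, so $P_{0,\vth+t}=QP_{0,t}$. As $\mu Q=\mu$, the
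function $q$ is $\vth$-periodic. It takes values in $[0,K]$ and is continuous,
by continuity of the paths and bounded convergence. Hence it is uniformly
continuous.

\medskip
{\bf 2.1 Lemma: } For every $x\in\R$, the distance
$d_m(x):=\sup_{A}|Q^m(x,A)-\mu(A)|$ decreases to $0$ as $m\to\infty$.

(The supremum is over Borel sets. It can be restricted to a countable
generating algebra, so $d_m$ is measurable.)

{\bf Proof: } Monotonicity holds because $Q$ contracts total variation and
fixes $\mu$. Doob's theorem ([KS 15, theorem 1]) states that $d_m(x)\to0$ for
all $x$ whenever a Markov kernel $Q$ on $\R$ has an invariant probability
$\mu$ and the laws $Q(x,\cdot)$ are mutually equivalent. We check that each
$Q(x,\cdot)$ is equivalent to Lebesgue measure.

Since $\si$ is Lipschitz and bounded away from $0$, Lamperti's transformation
$F(y):=\int_0^y dz/\si(z)$ is a $C^1$-diffeomorphism of $\R$ with Lipschitz
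derivative. It\^o's formula applies to such functions ([KS 91, section 3.7]).
If $\xi$ solves (\ref{sde}) starting from $x$, then $Y:=F(\xi)$ satisfies
\[
dY_t=a(t,Y_t)\,dt+dW_t\;,\qquad
a(t,F(y)):=\frac{S(\vth,t)+b(y)}{\si(y)}-\frac12\si'(y)\;,
\]
with a bounded Borel version of $\si'$. The function $a$ is locally bounded, so
$\int_0^\vth a^2(t,\omega_t)\,dt<\infty$ for every continuous path $\omega$.
Under this condition the law of $Y$ on $[0,\vth]$ is equivalent to that of
Brownian motion starting from $F(x)$, by Girsanov's theorem in the form
[LS 01, theorem 7.7]. Thus the laws of $Y_\vth$ and of
$\xi_\vth=F^{-1}(Y_\vth)$ are equivalent to Lebesgue measure. \halmos

\medskip
{\bf 2.2 Remark: } For completeness, here is a standard variance argument for
the case of Doob's theorem just used. Write $Q(x,dy)=p(x,y)\mu(dy)$ with $p>0$
jointly measurable. Then $Q$ acts on $\mu$-densities by
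$Tu(y):=\int u(x)p(x,y)\mu(dx)$, with $T1=1$ and $\mu(Tu)=\mu(u)$. For bounded
$u$,
\[
\mu(u^2)-\mu((Tu)^2)
=\frac12\iint[u(x)-u(x')]^2\,\kappa(x,x')\,\mu(dx)\mu(dx')\;,
\]
where $\kappa(x,x'):=\int p(x,y)p(x',y)\mu(dy)>0$. Apply this to $T^mu$ and
sum over $m$. The left side telescopes, so $T^mu(x)-T^mu(x')\to0$ for almost
all $(x,x')$. By bounded convergence, $T^mu\to\mu(u)$ in $L^1(\mu)$. As $T$
contracts $L^1(\mu)$, this extends to all integrable $u$, and $u=p(x,\cdot)$
gives $d_m(x)\to0$.

\medskip
Call a sequence of deterministic measurable functions $g_n:[0,n]\to\R$
{\em spread} if, for some constant $C$,
\begin{equation}\label{spread}
\int_I g_n^2(s)\,ds\;\le\;\frac Cn
\qquad\mbox{for all $n$ and all intervals $I\subset[0,n]$ of length at most $1$.}
\end{equation}
Linear combinations of spread sequences, with coefficients bounded in $n$, are
spread. Writing $\|\cdot\|_n$ for the norm of $L^2([0,n],ds)$, we get
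$\|g_n\|_n^2\le C$ from (\ref{spread}). Put
\[
M_n(g):=\int_0^n\frac{g(s)}{\si(\eta_s)}\,dB_s\;,\quad
V_n(g):=\int_0^n\frac{g^2(s)}{\si^2(\eta_s)}\,ds\;,\quad
\langle f,g\rangle_n:=\int_0^nf(s)g(s)\,q(s)\,ds\;.
\]

\medskip
{\bf 2.3 Lemma: } If $(g_n)_n$ is spread, then
$V_n(g_n)-\langle g_n,g_n\rangle_n\to0$ in $L^2(P)$.

{\bf Proof: } The difference equals $\int_0^ng_n^2(t)Z_t\,dt$, where
$Z_t:=\si^{-2}(\eta_t)-q(t)$ satisfies $|Z_t|\le K$.

1) Let $k,m\ge1$ be integers and $t\ge(k+m)\vth$. The function
$\varphi:=P_{0,\,t-(k+m)\vth}(\si^{-2})$ takes values in $[0,K]$. The Markov
property and periodicity give
\[
|E(Z_t\mid\mathcal F_{k\vth})|=|Q^m\varphi(\eta_{k\vth})-\mu(\varphi)|
\le K\,d_m(\eta_{k\vth})\;.
\]
If $s\ge m\vth$ and $t\ge s+(m+1)\vth$, we can use this with
$k:=\lceil s/\vth\rceil\ge m$. Then $Z_s$ is $\mathcal F_{k\vth}$-measurable,
and the law of $\eta_{k\vth}$ is at distance $d_k(x_0)\le d_m(x_0)$ from $\mu$.
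Since $0\le d_m\le1$,
\begin{equation}\label{cov}
|E(Z_sZ_t)|\;\le\;K^2\,E\,d_m(\eta_{k\vth})
\;\le\;K^2\,[\,\mu(d_m)+d_m(x_0)\,]\;=:\;\varepsilon_m\;.
\end{equation}
By lemma 2.1 and bounded convergence, $\varepsilon_m\to0$.

2) Fix $m$. By (\ref{spread}), the measure $g_n^2(s)g_n^2(t)\,ds\,dt$ on
$[0,n]^2$ has total mass at most $C^2$, and gives mass $O(1/n)$ to the set
where $s\wedge t<m\vth$ or $|t-s|<(m+1)\vth$. On this set we use
$|E(Z_sZ_t)|\le K^2$, and outside it we use (\ref{cov}). Hence
\[
E\Big(\int_0^ng_n^2(t)Z_t\,dt\Big)^2
=\int_0^n\!\!\int_0^n g_n^2(s)\,g_n^2(t)\,E(Z_sZ_t)\,ds\,dt
\;\le\;C^2\varepsilon_m+O(1/n)\;.
\]
Let $n\to\infty$, and then $m\to\infty$. \halmos

\medskip
{\bf 2.4 Proposition: } a) If $(g_n)_n$ is spread and $\zeta_n\in\Theta$
satisfies $\|S(\zeta_n,\cdot)-S(\vth,\cdot)-g_n\|_n\to0$, then
\[
\log L_n^{\zeta_n/\vth}=M_n(g_n)-\tfrac12\langle g_n,g_n\rangle_n+o_P(1)\;.
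\]
b) If $(g_n^1)_n,\dots,(g_n^N)_n$ are spread and
$\langle g_n^j,g_n^k\rangle_n\to\Gamma_{jk}$ for all $j,k$, then
$(M_n(g_n^j))_{1\le j\le N}$ converges in law under $P$ to
$\mathcal N(0,\Gamma)$.

{\bf Proof: } a) Put $D_n:=S(\zeta_n,\cdot)-S(\vth,\cdot)$. By (\ref{lr}), the
log-likelihood ratio is $M_n(D_n)-\frac12V_n(D_n)$. The It\^o isometry and the
Cauchy--Schwarz inequality yield
\begin{align*}
E[M_n(D_n)-M_n(g_n)]^2&\le K\,\|D_n-g_n\|_n^2\;\to\;0\;,\\
|V_n(D_n)-V_n(g_n)|&\le K\,\|D_n-g_n\|_n\,\|D_n+g_n\|_n\;\to\;0\;.
\end{align*}
Now apply lemma 2.3.

b) Fix $\lambda\in\R^N$, and put $g_n:=\sum_j\lambda_jg_n^j$ and
$v:=\lambda^\top\Gamma\lambda$. The sequence $(g_n)_n$ is spread, so
$V_n(g_n)\le KC$, and $V_n(g_n)\to v$ in probability by lemma 2.3. The variable
$\exp\{iM_n(g_n)+\frac12V_n(g_n)\}$ is the terminal value of an exponential
local martingale bounded by $e^{KC/2}$, so it has expectation $1$. By bounded
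convergence,
\[
\big|\,e^{v/2}\,Ee^{iM_n(g_n)}-1\,\big|
\;\le\;E\,\big|\,e^{v/2}-e^{V_n(g_n)/2}\,\big|\;\to\;0\;.
\]
Thus the characteristic function of the vector at $\lambda$ tends to
$e^{-v/2}$. \halmos

\medskip
The remaining calculations are deterministic.

\medskip
{\bf 2.5 Proof of theorem 1.1: } 1) The derivative of the signal in the
parameter is $\dot S(\zeta,s)=-s\,\zeta^{-2}S_0'(s/\zeta)$. Put
$g_n:=n^{-3/2}\dot S(\vth,\cdot)$, so that $M_n(g_n)=\Delta_n^{(\vth)}$. We
have $g_n=O(n^{-1/2})$ uniformly on $[0,n]$. Hence $(g_n)_n$ and $(h_ng_n)_n$
are spread.

Let $\zeta_n:=\vth+n^{-3/2}h_n$. Uniformly in $s\le n$ and in $\zeta$ between
$\vth$ and $\zeta_n$, we have $s/\zeta-s/\vth=O(n^{-1/2})$. Since $S_0'$ is
bounded and uniformly continuous, this gives
$\dot S(\zeta,s)-\dot S(\vth,s)=o(n)$ with the same uniformity. By the mean
value theorem,
\[
\sup_{s\le n}\,|S(\zeta_n,s)-S(\vth,s)-h_ng_n(s)|=o(n^{-1/2})\;.
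\]
So proposition 2.4 a) applies to $h_ng_n$.

2) The function $\psi(s):=[S_0'(s/\vth)]^2q(s)$ is $\vth$-periodic, with mean
value $\bar\psi=3\vth^4\mathcal I^{(\vth)}$. As $\psi-\bar\psi$ has a bounded
primitive, integration by parts gives
\[
\langle g_n,g_n\rangle_n=\frac1{\vth^4n^3}\int_0^ns^2\psi(s)\,ds
=\frac{\bar\psi\,n^3/3+O(n^2)}{\vth^4n^3}\;\to\;\mathcal I^{(\vth)}\;.
\]
Proposition 2.4 a) now yields the expansion, and 2.4 b) the limit law of
$\Delta_n^{(\vth)}$. This proves part b) of the theorem, and part a) with it.
\halmos

\section*{3. Proofs: discontinuous signals}

Assume {\bf (H0')}+{\bf (H1)}+{\bf (H2)}. Let
$\mathcal T:=\{k+r_j:k=0,1,\dots,\ 1\le j\le\ell\}$ be the set of jump times of
$S_0$ in $(0,\infty)$, with heights $\rho(k+r_j):=\rho_j$. Changing the period
from $\vth$ to $\vth+n^{-2}h$ moves the jump at $\vth\tau$ to
$(\vth+n^{-2}h)\tau$. Let $I^h_{n,\tau}$ be the closed interval between these
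two points, and define on $[0,n]$
\[
g_n^h:=-\,{\rm sgn}(h)\sum_{\tau\in\mathcal T}\rho(\tau)\,1_{I^h_{n,\tau}}\;.
\]
Write $c(h,h')$ for the covariance function of $\widetilde W$. It equals
$|h|\wedge|h'|$ if $hh'>0$, and $0$ otherwise.

\medskip
{\bf 3.1 Lemma: } For all $h,h'\in\R$:

a) $\|S(\vth+n^{-2}h,\cdot)-S(\vth,\cdot)-g_n^h\|_n\to0$;

b) $(g_n^h)_n$ is spread, and
$\langle g_n^h,g_n^{h'}\rangle_n\to c(h,h')\,J$.

{\bf Proof: } a) Outside a countable set of times we have
$S_0(t)=\sum_{\tau\in\mathcal T}\rho(\tau)1_{\{t\ge\tau\}}+R(t)$, where $R$ is
Lipschitz on $[0,\infty)$. Let $\zeta_n:=\vth+n^{-2}h$. For almost all
$s\le n$,
\[
S(\zeta_n,s)-S(\vth,s)-g_n^h(s)=R(s/\zeta_n)-R(s/\vth)\;.
\]
The right side is $O(1/n)$ uniformly on $[0,n]$, so its norm is $O(n^{-1/2})$.

b) The interval $I^h_{n,\tau}$ has length $|h|\tau/n^2$. If it meets $[0,n]$,
then $\tau=O(n)$, so it lies within $O(1/n)$ of $\vth\tau$, uniformly in
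$\tau$. The gaps between the points $\vth\tau$ are bounded away from $0$. Hence,
for large $n$, intervals belonging to different $\tau$ (for either of $h,h'$)
do not overlap in $[0,n]$, and $(g_n^h)_n$ is spread. For the same reason, at
most one $\tau$ has an interval containing the endpoint $n$, and this $\tau$
contributes $O(1/n)$ to $\langle g_n^h,g_n^{h'}\rangle_n$.

The intersection $I^h_{n,\tau}\cap I^{h'}_{n,\tau}$ has length
$c(h,h')\,\tau/n^2$. On it, uniform continuity gives $q=q(\vth\tau)+o(1)$,
uniformly in $\tau\le n/\vth$. Since $q(\vth(k+r_j))=q(r_j\vth)$, we obtain
\[
\langle g_n^h,g_n^{h'}\rangle_n
=c(h,h')\sum_{j=1}^\ell\rho_j^2\,[\,q(r_j\vth)+o(1)\,]
\sum_{0\le k\le n/\vth-r_j}\frac{k+r_j}{n^2}\;+\;O(1/n)\;.
\]
The inner sum tends to $1/(2\vth^2)$. \halmos

\medskip
{\bf 3.2 Proof of theorem 1.2: } Let $H\subset\R$ be finite. By lemma 3.1 and
proposition 2.4 a),
\[
\log L_n^{(\vth+n^{-2}h)/\vth}=M_n(g_n^h)-\tfrac12|h|\,J+o_P(1)\;,
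\qquad h\in H\;.
\]
By lemma 3.1 b) and proposition 2.4 b), the vector $(M_n(g_n^h))_{h\in H}$
converges in law to a centred Gaussian vector with covariances $c(h,h')J$, that
is, to $(\widetilde W(hJ))_{h\in H}$. Taking exponentials completes the proof.
\halmos

\vskip0.8cm
{\Large\bf References}

[BH 60]\quad Blum, J., Hanson, D.: On the mean ergodic theorem for
subsequences. Bull.\ Amer.\ Math.\ Soc.\ {\bf 66}, 308--311 (1960).

[F 76]\quad Fong, H.: Weak convergence of semigroups implies strong convergence
of weighted averages. Proc.\ Amer.\ Math.\ Soc.\ {\bf 56}, 157--161 (1976);
erratum {\bf 61}, 186 (1976).

[HP 69]\quad Hanson, D., Pledger, G.: On the mean ergodic theorem for weighted
averages. Z.\ Wahrscheinlichkeitstheorie Verw.\ Geb.\ {\bf 13}, 141--149
(1969).

[H 18]\quad Holbach, S.: Local asymptotic normality for shape and periodicity
in the drift of a time inhomogeneous diffusion. Statist.\ Inference Stoch.\
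Proc.\ {\bf 21} (2018); arXiv:1610.04093.

[HK 10]\quad H\"opfner, R., Kutoyants, Y.: Estimating discontinuous periodic
signals in a time inhomogeneous diffusion. Statist.\ Inference Stoch.\ Proc.\
{\bf 13}, 193--230 (2010).

[HK 11]\quad H\"opfner, R., Kutoyants, Y.: Estimating a periodicity parameter
in the drift of a time inhomogeneous diffusion. Math.\ Methods Statist.\
{\bf 20}, 58--74 (2011). We refer to the version arXiv:1010.5105.

[HK 12]\quad H\"opfner, R., Kutoyants, Y.: On frequency estimation for a
periodic ergodic diffusion process. Problemy Peredachi Informatsii {\bf 48}(2),
48--64 (2012); arXiv:1108.5314.

[IH 81]\quad Ibragimov, I., Khasminskii, R.: Statistical estimation. Springer
1981.

[JS 87]\quad Jacod, J., Shiryaev, A.: Limit theorems for stochastic processes.
Springer 1987.

[KS 91]\quad Karatzas, I., Shreve, S.: Brownian motion and stochastic calculus.
2nd ed., Springer 1991.

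[KS 15]\quad Kulik, A., Scheutzow, M.: A coupling approach to Doob's theorem.
Rend.\ Lincei Mat.\ Appl.\ {\bf 26} (2015); arXiv:1407.8353.

[LS 01]\quad Liptser, R., Shiryaev, A.: Statistics of random processes, Vol.\ I.
2nd ed., Springer 2001.

\end{document}
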